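\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\let\epsilon\varepsilon
\let\phi\varphi
\def\E{\mathbf E}
\def\KL{\mathrm{KL}}
\def\Dec{\mathrm{Dec}}
\def\cW{\mathcal W}
\def\cP{\mathcal P}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\begin{document}
\title{Universal Steganography in a Single Inhomogeneous Markov Random Field:\\ from the Square Root Law to the Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constant factors and an additive $O(\log^2n)$, how many bits can be hidden in a single covertext of $n$ letters whose distribution is unknown and changes from place to place. The covertext is a Markov random field over a finite alphabet with bounded potentials of finite range. The sender knows only a set of possible bounds on the local roughness of the potentials, and the relative entropy of her output with respect to the source must be at most $\epsilon$ for every such source. The answer is the value of an explicit concave program. The lower bound is attained by a deterministic keyless stegosystem with error-free decoding, and the upper bound holds for all stegosystems.

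For fixed $\epsilon>0$ and potentials of H\"older smoothness $s$ on a $d$-dimensional grid, the optimal payload has order $n^{1/2+s/d}\log n$ if $s<d/2$, while for $s>d/2$ the entropy of the source is attained up to $o(n)$. For $d=2$ and potentials of bounded variation the order is $n^{3/4}\log n$. The case $s=0$ is a square root law with no assumption on the method of embedding. For independent letters, under a non-degeneracy condition, we also find its exact constant.
\end{abstract}

\section{Introduction}
Steganography aims to conceal the fact that a message is being sent. Alice holds an innocent object (a covertext), such as a photograph, and replaces it with another object from which Bob can read a secret text. Eve, who watches the channel, should be unable to tell that a replacement was made. Cachin \cite{ca} formalized this by comparing the distributions of the two objects. Since the distribution of real covertexts is not known, one wants universal stegosystems, which are secure for all sources in a large class.

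Two lines of work give very different estimates of how much can be hidden. B.~Ryabko and D.~Ryabko \cite{rr} showed that for an unknown i.i.d.\ source the hidden text can be encoded in the order of the letters, with perfect security and at a rate approaching the entropy. They singled out the non-i.i.d.\ case as the main open question, with the parts of one image as the example. In \cite{rr2} they treated stationary Markov sources of known order. Both constructions use the fact that the source behaves in the same way everywhere, which is not true of a photograph.

On the other hand, the square root law \cite{fkf,k17} says that only about $\sqrt n$ of $n$ letters can be changed safely, which allows about $\sqrt n\log n$ hidden bits. It has been proved for Markov chains and Markov random fields, and its constant is known for independent changes \cite{ff}. However, these theorems concern prescribed kinds of embedding, which are assumed to disturb the statistics of the source. They do not exclude a better method, and \cite{rr} shows that ignorance of the source does not by itself exclude one. Other negative results concern imperfect samplers \cite{lm} or sources of exponential Kolmogorov complexity \cite{rr2}. To our knowledge, the best payload over all stegosystems has not been determined for unknown inhomogeneous sources.

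Our model is the following. Alice receives one covertext $X$, consisting of $n$ letters from a finite alphabet $A$, $|A|\ge2$, with distribution $\mu$. As in \cite{rr}, the secret text is an infinite sequence of independent fair bits. Alice may use private randomness and a key shared with Bob. The covertext, the secret text, the randomness and the key are independent. She sends a word $Y$ of $n$ letters, from which Bob must recover a prefix of the secret text without error. The \emph{payload} at $\mu$ is the expected length of this prefix. Let $\mu^*$ be the distribution of $Y$. A stegosystem is \emph{$\epsilon$-secure} for a class of sources if $\KL(\mu^*\|\mu)\le\epsilon$ for every $\mu$ in the class; in particular, Eve may know $\mu$. The \emph{capacity} of the class is the supremum, over $\epsilon$-secure stegosystems, of the worst-case payload. Relative entropy $\KL$ is measured in nats, entropy $H$ in bits, $\log$ is binary, and $h$ is the binary entropy function.

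We consider Markov random fields on a grid, with bounded potentials of finite range. No mixing condition is imposed. Cut the grid into windows $W$ of a sufficiently large constant size. A profile $g=(g_W)$ bounds, in each window, the distance of the potentials from polynomials of a fixed degree in the position. Alice knows only that the source obeys some profile from a set $G$, which is arbitrary. Our main result (Theorem~\ref{th:main}) is that the capacity equals
\begin{equation}\label{psi}
\Psi(G,\epsilon)=\max\Big\{\sum_W h(\beta_W):\ 0\le\beta_W\le\tfrac12,\ \ \sup_{g\in G}\sum_W\beta_W^2g_W^2\le\epsilon\Big\}
\end{equation}
up to constant factors and an additive $O(\log^2 n)$. The linear law and the square root law are its two extreme cases. For fixed $\epsilon$, H\"older classes give every exponent in between, and the entropy becomes attainable when the smoothness exceeds half the dimension.

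Programs of the form (\ref{psi}), with a single vector of weights, are used in practice to distribute independent changes over an image \cite{scf}. Here the program bounds every stegosystem. The reason is an inequality (Theorem~\ref{th:tilt}) valid for an arbitrary source: if the source is known only up to a factor $1\pm\alpha_i$ depending on the $i$th letter, and that letter is changed with probability $b_i$, then the worst-case relative entropy is at least $\frac12\sum_i\alpha_i^2b_i^2$.

Section~\ref{sec:simple} explains the construction on independent bits, and Section~\ref{sec:general} extends it to random fields. In Section~\ref{sec:opt} we prove its optimality, derive the power laws, and show that they persist when security is measured in total variation. Section~\ref{sec:const} gives the exact constant for independent letters. Open problems are collected in Section~\ref{sec:disc}.

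\section{A simple stegosystem for a drifting source}\label{sec:simple}
Let the covertext consist of independent bits, where the $i$th bit equals $1$ with an unknown probability $p_i\in[1/4,3/4]$, and $|p_{i+1}-p_i|\le\delta$. Following \cite{rr}, cut it into pairs. Call a pair a \emph{switch} if it is $01$ (position $0$) or $10$ (position $1$). The system $St_2$ of \cite{rr} sets each switch to the next secret bit. The two positions are now only nearly equiprobable, and this may cost relative entropy of order $n\delta^2$.

We therefore turn fewer switches, using the Hamming code as in matrix embedding \cite{cr,we}. Take a \emph{batch} of $2^j-1$ switches and label them with the nonzero vectors $v\in\mathbb F_2^j$. If their positions are $z_v$, Bob reads the $j$ bits $\sum_v z_vv$. To send $M\in\mathbb F_2^j$, Alice turns the switch with label $M+\sum_vz_vv$, or does nothing if this vector is zero.

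For example, let $j=2$ and $X=01\ 00\ 10\ 11\ 01$. The three switches have labels $01,10,11$ and positions $0,1,0$, so the sum is $10$. To send $M=11$, Alice turns the first switch and obtains $Y=10\ 00\ 10\ 11\ 01$. Bob finds the same switches and reads $01+10=11$.

\begin{claim}\label{cl:batch}
Let the positions $z_v$ in a batch be independent, and suppose that the probabilities of the two values of $z_v$ differ by a factor of at most $1+\delta_v$. If $M$ is uniform and independent of the positions, then the relative entropy of the new positions with respect to the old ones is at most $4^{-j}\sum_v\delta_v^2$.
\end{claim}
\begin{proof}
The vector $M+\sum_vz_vv$ is uniform and independent of the old positions. Let $P_v$ be the distribution of $z_v$, and put $R_v=P_v(1-z_v)/P_v(z_v)$. The ratio of the new distribution to the old one is $1+2^{-j}\sum_v(R_v-1)$. Under the old distribution the variables $R_v-1$ are independent, have mean zero and are bounded in absolute value by $\delta_v$. Hence the $\chi^2$-divergence, which bounds the relative entropy, is at most $4^{-j}\sum_v\delta_v^2$.
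\end{proof}

In our example $\delta_v=O(\delta)$. If $\delta\sqrt n$ is large, we can take $2^j$ of order $\delta\sqrt n$. This keeps the total relative entropy bounded and gives a payload of order $(\sqrt n/\delta)\log(\delta\sqrt n)$.

\section{General construction for random fields}\label{sec:general}
Let $\Lambda=\{1,\dots,N\}^d$, $n=N^d$, and $B=\{0,\dots,r\}^d$. A \emph{potential} is a family of functions $f_i:A^B\to[-L,L]$, $i\in\Lambda$, where $L>0$ is fixed. It defines the source
$$
\mu_f(x)\propto\exp\sum_{i\in\Lambda}f_i(x_{i+B}),\qquad x\in A^\Lambda,
$$
where sites outside $\Lambda$ carry a fixed letter. For $r=0$ the letters are independent, and for $d=1$ they form an inhomogeneous Markov chain of order $r$.

Fix integers $m\ge0$ and $\ell\ge2r+2$, and let $N\ge\ell$. Let $\cW$ be a family of $\lfloor N/\ell\rfloor^d$ disjoint cubes of side $\ell$ in $\Lambda$, called \emph{windows}. The \emph{roughness} of $f$ in a window $W$ is
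$$
e_W(f)=\max_{u\in A^B}\ \min_{P}\ \max_{i\in W}|f_i(u)-P(i)|,
$$
where $P$ runs over polynomials in $d$ variables of degree less than $m$ (for $m=0$, only $P=0$). Clearly $e_W(f)\le L$. Until Section~\ref{sec:const}, $c$ and $C$ denote positive constants which depend only on $A,d,r,L,m,\ell$, and also on $s$ when H\"older classes are considered.

For a window $W=w+\{0,\dots,\ell-1\}^d$, call $w+\{r,\dots,\ell-1-r\}^d$ its \emph{core}, and put $W^-=\{i:i+B\subset W\}$. The \emph{signature} of a pattern $x_W$ consists of its letters outside the core and the moments
\begin{equation}\label{mom}
\sum_{i\in W^-}(i-w)^\kappa\,\mathbf 1\{x_{i+B}=u\},\qquad u\in A^B,\quad|\kappa|<m,
\end{equation}
where $\kappa$ is a multi-index. Patterns with the same signature form a \emph{group}. For $r=0$ and $m=1$ the groups are the permutation classes used in \cite{rr}.

There are boundedly many moments, and each is an integer in $[0,\ell^{d+m}]$. So the vector of moments takes only polynomially many values as $\ell$ grows, whereas the core can be filled in $|A|^{(\ell-2r)^d}$ ways. From now on we assume that $\ell$ is large enough for some group to have at least two elements. Put $C_0=2\ell^d\exp(2\ell^dL)$.

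\begin{claim}\label{cl:group}
Let $X\sim\mu_f$. Condition on all letters outside the cores and, for each $W$, on $X_W$ belonging to a given subset of a group. Then the patterns $X_W$ are independent, and the probabilities of any two possible values of $X_W$ differ by a factor of at most $1+C_0e_W(f)$.
\end{claim}
\begin{proof}
If $i+B$ meets the core of $W$, then $i\in W^-$. Hence the conditional distribution is a product over the windows, with weights $\exp\sum_{i\in W^-}f_i(x_{i+B})$. Replace each function $i\mapsto f_i(u)$ by its best polynomial approximation on $W$. This changes the exponent by at most $\ell^de_W(f)$ and makes it a function of the moments (\ref{mom}). So two weights in one group differ by a factor of at most $\exp(2\ell^de_W(f))\le1+C_0e_W(f)$.
\end{proof}

Given numbers $\beta_W\in[0,1/2]$, we define a stegosystem $St(\beta)$. Split every group into ordered pairs in a fixed public way, leaving at most one pattern unpaired. A window is a switch if its pattern belongs to a pair, and its position tells which member of the pair it is. Windows with $\beta_W<n^{-2}$ are not used. Every other window has the \emph{level} $j(W)=\lceil\log(C_0/\beta_W)\rceil$. For each $j$, Alice lists the switches of level $j$ in a fixed order, forms as many batches of $2^j-1$ switches as possible, and encodes the next $j$ secret bits in each batch as in Section~\ref{sec:simple}.

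A switch remains a switch when it is turned, so Bob finds the same batches and decodes without error. The system is deterministic and has no key. Given the levels, encoding and decoding take $O(n)$ operations on words of $O(\log n)$ bits.

\begin{theorem}\label{th:direct}
For every source $\mu=\mu_f$, the stegosystem $St(\beta)$ satisfies
\begin{itemize}
\item[(i)] $\KL(\mu^*\|\mu)\le\sum_W\beta_W^2\,e_W(f)^2$;
\item[(ii)] its payload is at least $c\sum_Wh(\beta_W)-C\log^2n$.
\end{itemize}
\end{theorem}
\begin{proof}
Condition on the set of switches, the pair to which each belongs, and all letters outside the switches. These data are the same for $X$ and $Y$, and they determine the batches. By Claim~\ref{cl:group} the positions are independent, and Claim~\ref{cl:batch} applies with $\delta_W=C_0e_W(f)$. Different batches use different secret bits, so their relative entropies add up to at most $\sum_W4^{-j(W)}C_0^2e_W(f)^2$. Averaging over the condition gives (i).

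At most $(\ell+r)^d$ terms of the potential involve a given window. Hence, whatever the letters outside it are, the window is a switch with probability at least
\begin{equation}\label{eta}
\eta=|A|^{-\ell^d}\exp(-2L(\ell+r)^d).
\end{equation}
If there are $s_j$ switches of level $j$, they carry at least $j(s_j2^{-j}-1)$ bits. All levels are $O(\log n)$, so the payload is at least $\eta\sum_Wj(W)2^{-j(W)}-C\log^2n$, the sum being over the windows in use. For these,
$$
j(W)2^{-j(W)}\ge\frac{\beta_W\log(1/\beta_W)}{2C_0}\ge\frac{h(\beta_W)}{4C_0}.
$$
The unused windows contribute at most $nh(n^{-2})=O(1)$ to $\sum_W h(\beta_W)$.
\end{proof}

When the roughness is very small, Alice can use whole groups instead of pairs. In each window she applies the randomized encoding of \cite{rr}, which is related to the method of Elias \cite{el}. The group $S_W$ of $X_W$ is split into parts whose sizes are distinct powers of two. Alice chooses a part with probability proportional to its size. If the size is $2^j$, she outputs the pattern in this part indexed by the next $j$ secret bits. Bob recovers the part and the index from the pattern. Denote this stegosystem by $St_\ell$.

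\begin{theorem}\label{th:entropy}
For every source $\mu=\mu_f$, the stegosystem $St_\ell$ satisfies $\KL(\mu^*\|\mu)\le C_0^2\sum_We_W(f)^2$. Its payload is at least
$$
H(\mu)-C'n\Big(\frac{\log\ell}{\ell}+\frac\ell N\Big),
$$
where $C'$ depends only on $A,d,r,m$.
\end{theorem}
\begin{proof}
Given the signatures and the letters outside the cores, the output patterns are independent and uniform on their groups. By Claim~\ref{cl:group}, the ratio of the uniform distribution to the conditional distribution of $X_W$ is within $C_0e_W(f)$ of $1$. Bounding relative entropy by $\chi^2$ in each window gives the first statement.

The expected number of bits sent in $W$ equals $\log|S_W|$ minus the entropy of the choice of a part, and the latter is at most $\log(1+\log|S_W|)=O(\log\ell)$. At most $n(2rd/\ell+d\ell/N)$ sites lie outside the cores, and the moments of a window are described by $O(\log\ell)$ bits. Therefore
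$$
H(\mu)\le n\Big(\frac{2rd}\ell+\frac{d\ell}N\Big)\log|A|+|\cW|\,O(\log\ell)+\sum_W\E\log|S_W|,
$$
and the second statement follows from $|\cW|\le n/\ell$.
\end{proof}

\section{Optimality among all stegosystems}\label{sec:opt}
Consider any stegosystem and any source, and put $b_i=\Pr(Y_i\ne X_i)$. The function $\psi(b)=b\log(e|A|/b)$ is concave and increasing on $[0,1]$. Given $X$ and the key, a word which Bob decodes into $k$ bits is sent with probability at most $2^{-k}$, since the secret text must begin with these bits. Together with Fano's inequality for each letter, this gives
\begin{equation}\label{fano}
\text{payload}\le H(Y\mid X,\text{key})\le\sum_iH(Y_i\mid X_i)\le\sum_i\psi(b_i).
\end{equation}
Our model does not require $Y$ to resemble $X$. We show that universality forces it to.

Let $\mu_0$ be any distribution on $A^\Lambda$ and let $\alpha\in[0,1/2]^\Lambda$. An \emph{$\alpha$-tilt} of $\mu_0$ is a source
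$$
\mu_\chi(x)\propto\mu_0(x)\prod_i\big(1+\alpha_i\chi_i(x_i)\big),\qquad\text{where }\chi_i:A\to\{-1,1\}.
$$
The idea is to draw the covertext first and the tilt afterwards. Knowing the source then amounts to having a noisy copy of the covertext. This reversal is the planting device of statistical physics \cite{ni}, and correlation tests of a similar kind are used in tracing attacks \cite{dw}.

\begin{theorem}\label{th:tilt}
Let $\mu_0$ be arbitrary, and let a stegosystem be $\epsilon$-secure for all $\alpha$-tilts of $\mu_0$. Then its probabilities of change under $\mu_0$ satisfy
$$
\sum_i\alpha_i^2b_i^2\le2\epsilon .
$$
\end{theorem}
\begin{proof}
Draw $X\sim\mu_0$. Given $X$, draw the signs $\chi_i(a)$ independently, with mean $\alpha_i$ if $a=X_i$ and mean $0$ otherwise. By Bayes' formula, the distribution of $X$ given $\chi$ is $\mu_\chi$. Apply the stegosystem to $X$, so that $Y$ and $\chi$ are independent given $X$. The relative entropy of $(\chi,Y)$ with respect to $(\chi,X)$ is $\E\,\KL(\mu_\chi^*\|\mu_\chi)\le\epsilon$. Hence the relative entropy of the sequence $(\chi_i(Y_i))_i$ with respect to $(\chi_i(X_i))_i$ is at most $\epsilon$ as well.

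The signs $\chi_i(X_i)$ are independent with means $\alpha_i$, because this is so given any value of $X$. The sign $\chi_i(Y_i)$ has mean $\alpha_i(1-b_i)$. Relative entropy with respect to a product distribution is at least the sum of the relative entropies of the marginals. By Pinsker's inequality, the $i$th of these is at least $\alpha_i^2b_i^2/2$.
\end{proof}

Note that the numbers $b_i$ do not depend on $\alpha$. Thus one vector $b$ has to satisfy the constraints coming from all admissible $\alpha$ at once, and this leads to the program (\ref{psi}).

\begin{theorem}\label{th:main}
Let $\ell$ be as in Section~\ref{sec:general} and divide $N$, let $G\subset[0,L]^{\cW}$ be nonempty, and let $\epsilon\ge0$. Consider the class of all sources $\mu_f$ for which there is $g\in G$ with $e_W(f)\le g_W$ for all $W$. Its capacity $K$ satisfies
$$
c\,\Psi(G,\epsilon)-C\log^2n\le K\le C\,\Psi(G,\epsilon).
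$$
The lower bound is attained by $St(\beta)$ for a suitable $\beta$. Moreover, every stegosystem which is $\epsilon$-secure for the class has payload at most $C\Psi(G,\epsilon)$ at each source $\mu_f$ with $|f|\le L/2$ and zero roughness.
\end{theorem}
\begin{proof}
For the lower bound, apply Theorem~\ref{th:direct} to a maximizer of (\ref{psi}).

For the upper bound, let $\mu_0=\mu_f$ with $|f|\le L/2$ and all $e_W(f)=0$; the uniform source is one example. Take $g\in G$ and put $\alpha_i=c_1g_W$ for $i\in W$, where $c_1=1/(4\max\{1,L\})$. An $\alpha$-tilt adds to $f_i(u)$ the term $\ln(1+\alpha_i\chi_i(u_0))$, whose absolute value is at most $2\alpha_i\le g_W/2\le L/2$. So all $\alpha$-tilts belong to the class.

Let $b_W=\max_{i\in W}b_i$ and $\beta_W=c_1b_W/2\le1/2$. By Theorem~\ref{th:tilt}, $\sum_W\beta_W^2g_W^2\le\epsilon$. This holds for every $g\in G$, so $\beta$ is feasible in (\ref{psi}). Finally,
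$$
\psi(b_W)\le\frac2{c_1}\,\beta_W\log\frac{e|A|}{\beta_W}\le Ch(\beta_W),
$$
and by (\ref{fano}) the payload at $\mu_0$ is at most $\ell^d\sum_W\psi(b_W)\le C\Psi(G,\epsilon)$.
\end{proof}

By the last statement of the theorem, Alice cannot avoid the bound by first testing her covertext for homogeneity. If she has to be secure for rough sources, she loses payload even on the uniform one.

We now turn to specific classes. The \emph{H\"older class} of smoothness $s>0$ consists of the sources with $f_i(u)=F_u(i/N)$, where each $F_u$ has norm at most $L$ in $C^s([0,1]^d)$. Here, with $m=\lceil s\rceil$, the norm bounds the derivatives of orders $0,\dots,m-1$ and the H\"older constants, with exponent $s-m+1$, of those of order $m-1$. For $s=0$ we allow all potentials bounded by $L$. For $d=2$, the class of \emph{bounded variation} consists of the sources with $\sum|f_i(u)-f_{i'}(u)|\le LN$ for each $u$, the sum being over neighbouring sites. This class allows sharp edges in the image.

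\begin{corollary}\label{cor}
Put $\rho=n^{1/2-s/d}$ for the H\"older class and $\rho=n^{1/4}$ for the class of bounded variation, and let $\beta=\min\{1/2,\sqrt\epsilon/\rho\}$. For all $\epsilon>0$ and $N\ge C$ the capacity satisfies
$$
c\,nh(\beta)-C\log^2n\le K\le C\,nh(\beta).
$$
In particular, for fixed $\epsilon$ and $n\to\infty$, its order is
\begin{itemize}
\item[(i)] $n^{1/2+s/d}\log n$ if $0\le s<d/2$;
\item[(ii)] $n$ if $s=d/2$, with a rate which tends to zero with $\epsilon$;
\item[(iii)] $n^{3/4}\log n$ for the class of bounded variation.
\end{itemize}
If $s>d/2$, there are $o(1)$-secure stegosystems with payload at least $H(\mu)-o(n)$, uniformly over the H\"older class.
\end{corollary}
\begin{proof}
In the H\"older class, take $m=\lceil s\rceil$. Then $e_W(f)\le CN^{-s}$ by Taylor's formula (trivially if $s=0$). In the class of bounded variation, take $m=1$. Then $\sum_We_W(f)\le CN$ and $e_W(f)\le L$. In both cases $\sum_We_W(f)^2\le C\rho^2$. Theorem~\ref{th:direct} with all $\beta_W=c\beta$ gives the lower bound. If $s>d/2$, then $\rho\to0$, and the last statement follows from Theorem~\ref{th:entropy} on letting $\ell$ grow sufficiently slowly.

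For the upper bound, let $\mu_0$ be uniform. We find $\alpha$ with $\|\alpha\|_2\ge c\rho$ such that the class contains the tilts of $\mu_0$ by all rearrangements of $\alpha$. In the H\"older case take $\alpha_i=cN^{-s}$ for all $i$. Indeed, any values $\phi_i$ at the points $i/N$ are interpolated by a sum of smooth bumps of width $1/N$ with disjoint supports, whose norm is at most $CN^s\max_i|\phi_i|$. In the case of bounded variation take $\alpha_i=c$ at $N$ sites and $\alpha_i=0$ elsewhere.

Averaging Theorem~\ref{th:tilt} over the rearrangements gives $\|\alpha\|_2^2\cdot\frac1n\sum_ib_i^2\le2\epsilon$. So the mean $\bar b$ of the $b_i$ is at most $\min\{1,C\sqrt\epsilon/\rho\}$. By (\ref{fano}) and concavity, the payload at $\mu_0$ is at most $n\psi(\bar b)\le Cnh(\beta)$.
\end{proof}

Relative entropy can be large because of rare events. The next theorem shows that these power laws are not an artefact of that, nor of the requirement of error-free decoding.

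\begin{theorem}\label{th:tv}
Let $\mu_0$ be arbitrary, $\gamma=\|\alpha\|_2>0$ and $0<\delta\le1/2$. Suppose that $\mu^*$ is within total variation distance $\delta$ of $\mu$ for every tilt $\mu$ of $\mu_0$ by a rearrangement of $\alpha$. If under $\mu_0$ Bob recovers a uniform $k$-bit message with probability at least $3/4$, then
$$
k\le n\,\psi(\min\{1,160\delta/\gamma\})+3 .
$$
\end{theorem}
\begin{proof}
A Hamming ball of radius $bn$, $0<b\le1$, has at most $2^{n\psi(b)}$ elements. The message is independent of $X$ and the key. So the probability that $Y$ lies in this ball around $X$ and is decoded correctly is at most $2^{n\psi(b)-k}$. This settles the case $160\delta/\gamma\ge1$. Otherwise put $b=160\delta/\gamma$ and $\nu=\lceil bn\rceil$, and let $\Delta$ be the number of changed letters. It suffices to prove that $\Pr(\Delta\ge\nu)\le5/8$.

Choose a uniformly random rearrangement $\alpha'$ of $\alpha$, independently of $X\sim\mu_0$, and draw $\chi$ as in Theorem~\ref{th:tilt}, using $\alpha'$. Let $S(y)=\sum_i\alpha'_i(\chi_i(y_i)-\alpha_i')$. The distributions of $S(X)$ and $S(Y)$ are within total variation distance $\delta$.

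To compare them, take independent pairs $(\xi_i,I_i)$, where $\xi_i$ is a sign with mean $\alpha_i$, and $I_i$ is the indicator of an event of probability $\alpha_i/2$ contained in $\{\xi_i=1\}$. Then $\xi_i-2I_i$ is a fair sign. Let $U_j$ consist of the first $j$ sites in an independent random order, and put
$$
S_0=\sum_i\alpha_i(\xi_i-\alpha_i),\qquad Z_j=\sum_{i\in U_j}2\alpha_iI_i .
$$
Then $S(X)$ is distributed as $S_0$. Given $X$ and $Y$ with $\Delta=j$, the variable $S(Y)$ is distributed as $S_0-Z_j$. Since $Z_j$ is nonnegative and nondecreasing in $j$, every nondecreasing $F:\mathbb R\to[0,1]$ satisfies
\begin{equation}\label{test}
\delta\ge\Pr(\Delta\ge\nu)\ \E\big[F(S_0)-F(S_0-Z_\nu)\big].
\end{equation}
Put $t=\nu\gamma/n\ge160\delta$, so that $\E Z_\nu=t\gamma$. The variance of $S_0$ is at most $\gamma^2$. The variables $I_i\mathbf 1\{i\in U_\nu\}$ have nonpositive covariances, so the variance of $Z_\nu$ is at most $2\sum_i\alpha_i^3\le\gamma^2$.

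Suppose $t\ge10$. By Chebyshev's inequality, $|S_0|<t\gamma/3$ and $Z_\nu>2t\gamma/3$ with probability at least $1-18/t^2\ge4/5$. Taking for $F$ the indicator of $(-t\gamma/3,\infty)$ in (\ref{test}), we get $\Pr(\Delta\ge\nu)\le5\delta/4\le5/8$.

Suppose $t<10$, and let $E=\{|S_0|\le3\gamma,\ Z_\nu\le42\gamma\}$. For a site with $\alpha_i>0$, condition on $I_i=1$ and $i\in U_\nu$. This site contributes at most $\gamma$ to $|S_0|$ and at most $2\gamma$ to $Z_\nu$. The rest of $S_0$ has mean zero and variance at most $\gamma^2$, and the rest of $Z_\nu$ has mean at most $10\gamma$. By the inequalities of Chebyshev and Markov, $E$ has conditional probability at least $1/2$. Summing over $i$, we get $\E[Z_\nu\mathbf 1_E]\ge t\gamma/2$. Let $F$ increase linearly from $0$ to $1$ on $[-45\gamma,3\gamma]$. Then the expectation in (\ref{test}) is at least $t/96$, and $\Pr(\Delta\ge\nu)\le96\delta/t\le3/5$.
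\end{proof}

Consequently, the orders (i)--(iii) in Corollary~\ref{cor} are the same for messages of fixed length, error probability $1/4$ and a fixed total variation distance $\delta\le1/2$. The upper bounds follow from Theorem~\ref{th:tv} with the vectors $\alpha$ used in the corollary. For the lower bounds, take $\epsilon=2\delta^2$ and use Pinsker's inequality. By (\ref{eta}) the number of switches dominates a binomial variable, so it is at least $\eta|\cW|/2$ with probability at least $1-e^{-cn}$.

\section{The exact constant for independent letters}\label{sec:const}
Let $\cP$ be a compact set of strictly positive distributions on $A$. Consider the class $\cP^n$ of sources $p_1\times\dots\times p_n$ with arbitrary $p_i\in\cP$. We assume that \emph{there are no letters $a\ne b$ for which $p(a)/p(b)$ is constant on $\cP$}. (Two such letters could be resampled without changing any source in the class.)

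Let $q=(q_{ab})$ be a distribution on ordered pairs of distinct letters, and let $t$ belong to the convex hull of $\cP$. If each letter $a$ is changed to $b$ with probability $\lambda q_{ab}/t(a)$, then a distribution $p$ becomes $p+\lambda v_p$, where
$$
v_p(b)=\sum_{a\ne b}\Big(q_{ab}\frac{p(a)}{t(a)}-q_{ba}\frac{p(b)}{t(b)}\Big).
$$
For a probability measure $\pi$ on $\cP$, write $\bar\pi=\int p\,d\pi(p)$, and define
$$
J(\pi,q,t)=\int\sum_b\frac{v_p(b)^2}{p(b)}\,d\pi(p),\qquad J^*=\max_\pi\min_qJ(\pi,q,\bar\pi).
$$
The extrema exist by continuity and compactness.

The quantity $J$ is a Fisher information, as in \cite{ff}. Constants of this type also govern covert communication over known channels \cite{wwz,bl}, and channels with a state known to the sender are studied in \cite{lee}. The coding step below is random binning; see, e.g., \cite{ya}.

\begin{theorem}\label{th:const}
Under the above assumptions $J^*>0$, and for fixed $\epsilon>0$ the capacity of $\cP^n$ is
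$$
(1+o(1))\sqrt{\frac{\epsilon n}{2J^*}}\ \log n .
$$
This payload is attained by randomized stegosystems without a key.
\end{theorem}
\begin{proof}
\emph{Positivity.} Let $\pi$ have full support, and suppose that $J(\pi,q,\bar\pi)=0$ for some $q$. Then $v_p=0$ for all $p\in\cP$. With $l(a)=p(a)/\bar\pi(a)$, this means that $\sum_aq_{ab}l(a)=l(b)\sum_aq_{ba}$ for all $b$. Integrating over $\pi$ gives $\sum_aq_{ab}=\sum_aq_{ba}$. The two identities imply $\sum_{a,b}q_{ab}(l(a)-l(b))^2=0$. So $p(a)/p(b)$ is constant on $\cP$ whenever $q_{ab}>0$, a contradiction.

\emph{Upper bound.} Fix $\pi$ and $q$ attaining $J^*$, take $t=\bar\pi$, and put $w_p(b)=v_p(b)/p(b)$. For $a\ne b$ we have
$$
c_{ab}:=\int\frac{p(a)}{\bar\pi(a)}\big(w_p(b)-w_p(a)\big)\,d\pi(p)=\frac12\frac{\partial J}{\partial q_{ab}}\ge J^*,
$$
since $q$ minimizes the quadratic form $J$ over the simplex.

Draw $p_1,\dots,p_n$ independently from $\pi$, draw $X$ from their product, and apply an $\epsilon$-secure stegosystem. Let $S(y)=\sum_iw_{p_i}(y_i)$. The terms of $S(X)$ are i.i.d.\ and bounded, with mean $0$ and variance $J^*$. Given $X$ and $Y$, the distribution of $p_i$ has density $p(X_i)/\bar\pi(X_i)$ with respect to $\pi$. So a change from $a$ to $b$ contributes $c_{ab}$ to the conditional mean of $S(Y)-S(X)$. Hence $\E S(Y)\ge J^*\E\Delta$, where $\Delta$ is the number of changes.

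The relative entropy of $(p_1,\dots,p_n,Y)$ with respect to $(p_1,\dots,p_n,X)$ is at most $\epsilon$. By its variational formula, for small $\theta>0$,
$$
\theta J^*\E\Delta\le\epsilon+\ln\E e^{\theta S(X)}=\epsilon+n\big(\theta^2J^*/2+O(\theta^3)\big).
$$
With $\theta=\sqrt{2\epsilon/(nJ^*)}$ we obtain $\E\Delta\le(1+o(1))\sqrt{2\epsilon n/J^*}$. By (\ref{fano}), the payload averaged over the sources is at most $n\psi(\E\Delta/n)$, which gives the required bound.

\emph{Choice of the changes.} Fix $0<\lambda<\sqrt{2\epsilon/J^*}$ and a small $\tau>0$ with $\lambda^2(J^*+\tau)/2<\epsilon$. Distances between distributions are taken in the maximum norm. For fixed $t$, the function $J$ is convex in $q$ and affine in $\pi$. By the minimax theorem there is $q(t)$ such that $J(\pi,q(t),t)\le J^*$ whenever $\bar\pi=t$. By compactness there is $r_t$, $0<r_t\le\tau\min_at(a)/4$, such that
$$
J(\pi,q(t),t)\le J^*+\tau\qquad\text{whenever }|\bar\pi-t|<3r_t .
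$$
Cover the convex hull of $\cP$ by finitely many open balls with centres $t$ and radii $r_t$, and let $r_0$ be the least radius.

Consider the following auxiliary procedure. Choose a uniformly random set $R$ of $\lceil\sqrt n\rceil$ sites, and let $\hat p$ be the empirical distribution of $X_R$. Take the first centre $t$ with $|\hat p-t|<2r_t$, or a fixed centre if there is none. Outside $R$, independently change each letter $a$ to $b$ with probability $\lambda q_{ab}(t)/(t(a)\sqrt n)$. Let $Q$ be the distribution of the result. Call the triple $(X,R,t)$ \emph{good} if each letter $a$ occurs at least $(1-\tau)t(a)n$ times in $X$ outside $R$.

Let $\mu=p_1\times\dots\times p_n$, and let $\pi$ be the empirical distribution of the $p_i$. All estimates below are uniform in $\mu$. By Hoeffding's inequality, with probability $1-e^{-\Omega(\sqrt n)}$ both $\hat p$ and the letter counts outside $R$, divided by $n$, are within $r_0$ of $\bar\pi$. In this case a suitable centre exists, $|\bar\pi-t|<3r_t$, and the triple is good. Given $R$ and $X_R$, the remaining output letters are independent with distributions $p_i+\lambda v_{p_i}/\sqrt n$. Convexity, the chain rule and Taylor's formula give
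\begin{equation}\label{ideal}
\KL(Q\|\mu)\le\frac{\lambda^2}2\,\E J(\pi,q(t),t)+o(1)\le\frac{\lambda^2}2(J^*+\tau)+o(1).
\end{equation}

\emph{Coding.} For a good triple, the expected number of changes is at least $(1-\tau)\lambda\sqrt n$, and its variance is $O(\sqrt n)$. So at least $(1-2\tau)\lambda\sqrt n$ changes are made with probability $1-o(1)$. Let $P$ be the distribution of the output given the triple and this event. Every single change has probability $O(n^{-1/2})$. Hence, for large $n$, all atoms of $P$ are at most $2^{-k}n^{-4}$, where
$$
k=\big\lfloor(1-3\tau)(\lambda/2)\sqrt n\log n\big\rfloor .
$$
Choose a map $\Dec:A^n\to\{0,1\}^k$ uniformly at random. For a given good triple and a given message $M$, the Chernoff bound shows that
$$
|P(\Dec=M)-2^{-k}|\le2^{-k}/n
$$
with probability at least $1-2e^{-n^2/3}$. There are $2^{O(n)}$ triples and messages, so we can fix a map for which all these inequalities hold. In particular, it is onto.

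To send $M$, Alice chooses $R$ and $t$ as above. If the triple is good, she draws $Y$ from $P$ conditioned on $\Dec(Y)=M$. Otherwise she sends any $Y$ with $\Dec(Y)=M$. Bob always decodes correctly.

Let $Q_1$ be the distribution of $Y$ given that the triple is good. Since $M$ is uniform, $Q_1\le(1+o(1))Q$ pointwise. Thus $Q=(1-\zeta)Q_1+\zeta Q_2$ for some distribution $Q_2$ and $\zeta=o(1)$. The entropy of this mixture exceeds the average entropy of its components by at most $h(\zeta)$, so
$$
(1-\zeta)\KL(Q_1\|\mu)\le\KL(Q\|\mu)+h(\zeta)\ln2 .
$$
Every distribution has relative entropy $O(n)$ with respect to $\mu$, and the triple fails to be good with probability $o(1/n)$. By convexity and (\ref{ideal}), $\KL(\mu^*\|\mu)<\epsilon$ for large $n$. It remains to let $\tau\to0$ and $\lambda\to\sqrt{2\epsilon/J^*}$.
\end{proof}

For example, let $A=\{0,1\}$ and $\cP=\{p:|p(0)-p(1)|\le\sigma\}$, where $0<\sigma<1$. For any $\pi$, the choice $q_{01}=\bar\pi(0)$, $q_{10}=\bar\pi(1)$ gives $v_p(1)=p(0)-p(1)$ and $J\le4\sigma^2/(1-\sigma^2)$. If $\pi$ is uniform on the two extreme points, then $v_p(1)=q_{01}-q_{10}\pm\sigma$, and no $q$ gives a smaller value. So $J^*=4\sigma^2/(1-\sigma^2)$, and the capacity is asymptotically
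$$
\sqrt{\frac{\epsilon n(1-\sigma^2)}{8\sigma^2}}\ \log n .
$$
The optimal $q$ flips all bits with the same probability. To first order, no way of adapting the changes to the covertext does better for this class.

\section{Discussion}\label{sec:disc}
The programme proposed in \cite{rr} was to look for groups of equiprobable covertexts in non-i.i.d.\ sources. For the inhomogeneous fields considered here, the groups are only nearly equiprobable, and they must be used sparingly. Used in this way, they are optimal among all stegosystems up to constant factors and an additive $O(\log^2n)$. The exponent in the payload is set by how much the source may vary between neighbouring sites without Alice's knowledge.

The upper bounds depend on two features of the model. First, Alice has only one covertext from the actual source. She may know $\mu_0$ exactly, but several independent pictures of the same scene would give her additional information about the tilt. Second, security is required for each source separately, so Eve is allowed to know the source. It would be interesting to find the capacity when Eve has to learn it from a limited number of pictures, in the spirit of \cite{k10}.

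The constants in Theorem~\ref{th:main} are far from sharp, and the stegosystem of Theorem~\ref{th:const} is not computationally efficient. The main remaining problem is to find the exact constants for smooth potentials and dependent letters. The case of most interest is $s=d/2$, which includes images with Lipschitz potentials. There the optimal rate is of order $\sqrt\epsilon\log(1/\epsilon)$ for small $\epsilon$, and its exact value is unknown.

\begin{thebibliography}{99}
\bibitem{bl} M.~Bloch. Covert communication over noisy channels: a resolvability perspective. \emph{IEEE Trans. Inform. Theory} 62, 2016.
\bibitem{ca} C.~Cachin. An information-theoretic model for steganography. \emph{Information and Computation} 192, 2004.
\bibitem{cr} R.~Crandall. Some notes on steganography. Steganography mailing list, 1998.
\bibitem{dw} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, S.~Vadhan. Robust traceability from trace amounts. \emph{Proc. FOCS}, 2015.
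\bibitem{el} P.~Elias. The efficient construction of an unbiased random sequence. \emph{Ann. Math. Statist.} 43, 1972.
\bibitem{ff} T.~Filler, J.~Fridrich. Fisher information determines capacity of $\epsilon$-secure steganography. \emph{Proc. Information Hiding}, 2009.
\bibitem{fkf} T.~Filler, A.~Ker, J.~Fridrich. The square root law of steganographic capacity for Markov covers. \emph{Proc. SPIE} 7254, 2009.
\bibitem{k10} A.~Ker. The square root law in stegosystems with imperfect information. \emph{Proc. Information Hiding}, 2010.
\bibitem{k17} A.~Ker. The square root law of steganography: bringing theory closer to practice. \emph{Proc. ACM IH\&MMSec}, 2017.
\bibitem{lee} S.-H.~Lee, L.~Wang, A.~Khisti, G.~Wornell. Covert communication with channel-state information at the transmitter. arXiv:1708.02501, 2017.
\bibitem{lm} A.~Lysyanskaya, M.~Meyerovich. Provably secure steganography with imperfect sampling. \emph{Proc. Public Key Cryptography}, 2006.
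\bibitem{ni} H.~Nishimori. \emph{Statistical Physics of Spin Glasses and Information Processing}. Oxford University Press, 2001.
\bibitem{rr} B.~Ryabko, D.~Ryabko. Provably secure universal steganographic systems. arXiv:cs/0606085, 2006.
\bibitem{rr2} B.~Ryabko, D.~Ryabko. Constructing perfect steganographic systems. \emph{Information and Computation} 209, 2011. arXiv:0809.1593.
\bibitem{scf} V.~Sedighi, R.~Cogranne, J.~Fridrich. Content-adaptive steganography by minimizing statistical detectability. \emph{IEEE Trans. Inform. Forensics and Security} 11, 2016.
\bibitem{wwz} L.~Wang, G.~Wornell, L.~Zheng. Fundamental limits of communication with low probability of detection. \emph{IEEE Trans. Inform. Theory} 62, 2016.
\bibitem{we} A.~Westfeld. F5---a steganographic algorithm. \emph{Proc. Information Hiding}, 2001.
\bibitem{ya} M.~Yassaee, M.~Aref, A.~Gohari. Achievability proof via output statistics of random binning. \emph{IEEE Trans. Inform. Theory} 60, 2014.
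\end{thebibliography}

\end{document}
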